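# A short convergence proof for Newton's method with algebraic quadratic regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karas, Santos and Svaiter introduced a regularized Newton method with Armijo line search for functions with Lipschitz continuous Hessian. We derive their convergence theorems, under the original hypotheses, from one bound on the length of a rejected trial step. If the safeguard on the estimated Lipschitz constant is positive, the stepsizes have a uniform positive lower bound and every accumulation point is stationary. With or without the safeguard, a bounded sequence of iterates has a stationary accumulation point. Iterates that enter an explicit ball around a stationary point with positive definite Hessian converge to it with q-order at least 3/2, and q-quadratically if the smallest admissible regularization is used.

**Keywords:** Newton's method; quadratic regularization; Armijo line search; global convergence; local convergence.

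**AMS Classification:** 90C30, 90C53, 49M15.

## Introduction

Adding a multiple of the identity to the Hessian is a standard way of turning Newton's step into a descent direction. The device goes back to Levenberg [6] and to Goldfeld, Quandt and Trotter [3]. Ueda and Yamashita [10] combined an Armijo search with a shift computed from the smallest Hessian eigenvalue and the gradient norm. Karas, Santos and Svaiter [4] gave explicit rules that also use a running estimate $L_k$ of the Lipschitz constant of the Hessian. Their method is the subject of this note.

The problem is to minimize a twice differentiable function $f:\mathbb R^n\to\mathbb R$ such that, for some $L>0$,

$$\|\nabla^2 f(x)-\nabla^2 f(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in\mathbb R^n. \tag{1}$$

Norms are Euclidean for vectors and induced for matrices. The main results of [4] are a global theorem (Theorem 3.3, with its companion Lemma 3.2) and a local one (Theorem 3.6). We prove all three statements in full.

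The analysis in [4] estimates the Armijo test three times: for unit steps with a large $L_k$, for damped steps, and for unit steps near a minimizer. In the second estimate, the decrease contributed by the regularization is discarded. One must then bound the smallest eigenvalue of the regularized Hessian from below along a subsequence, and the resulting stepsize bound vanishes with the gradient.

We keep the discarded term. A single estimate then shows that: (i) a stepsize $t\le1$ can be rejected only if $t>3L_k/L$, whatever the gradient and the Hessian are; (ii) the unit step is accepted near a stationary point with positive definite Hessian. Fact (i) bounds $L_k$ from above and the stepsize from below, which is all that global convergence requires. Fact (ii) reduces the local theorem to the classical error identity for Newton's method.

The ingredients have precedents. Comparing the shift with $L$ times the step length is done for unit steps in [4, Propositions 1.2 and 1.3], and for convex functions by Mishchenko [7, Lemma 2]; see also Doikov and Nesterov [2]. Royer and Wright [8, Lemma 4] keep the regularization term in a backtracking estimate, for a fixed shift and a cubic decrease test. Simpson and Becker [9, Lemma 1] offset an underestimated Lipschitz constant by a proportionally shorter step, for a different modification of the Hessian. We also recall a uniform stepsize bound for the least-squares counterpart of the method in [5], although we could not consult that text. Our contribution is the shorter route to the theorems of [4]. All numbering and comparisons refer to its preprint of August 2013.

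Section 1 contains the estimate. Section 2 recalls the algorithm and bounds its parameters. The convergence theorems are proved in Section 3, and Section 4 collects some remarks.

## 1 Preliminary results

We begin with the textbook Taylor bounds [1, Lemmas 4.1.12 and 4.1.14]. For all $x,s\in\mathbb R^n$,

$$\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|\le \tfrac L2\|s\|^2, \tag{2}$$

$$f(x+s)\le f(x)+\langle s,\nabla f(x)\rangle+\tfrac12\langle s,\nabla^2f(x)s\rangle+\tfrac L6\|s\|^3. \tag{3}$$

Both follow by inserting (1) in the integral form of the remainder.

The next lemma says that the Armijo test accepts every trial step shorter than an explicit radius. We write $\lambda_{\min}$ for the smallest eigenvalue.

**Lemma 1.1.** *Let $g=\nabla f(x)$ and $H=\nabla^2f(x)$. Suppose that $\sigma=\lambda_{\min}(H)+\mu>0$, and let $s=-(H+\mu I)^{-1}g$. If $\beta\in(0,1/2)$, $t\in(0,1]$ and*

$$Lt\|s\|\le 3\mu+3(1-2\beta)\sigma, \tag{4}$$

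*then $f(x+ts)\le f(x)+\beta t\langle s,g\rangle$.*

*Proof.* Put $d=-\langle s,g\rangle=\langle s,Hs\rangle+\mu\|s\|^2$, so that $d\ge\sigma\|s\|^2$. Using (3), then $t\ge t^2$, and then this bound on $d$, we get

$$
\begin{aligned}
f(x+ts)-f(x)+\beta td
&\le-(1-\beta)td+\tfrac{t^2}{2}\big(d-\mu\|s\|^2\big)+\tfrac L6t^3\|s\|^3\\
&\le t^2\Big(-\big(\tfrac12-\beta\big)d-\tfrac{\mu}{2}\|s\|^2+\tfrac L6t\|s\|^3\Big)\\
&\le\tfrac{t^2\|s\|^2}{6}\Big(Lt\|s\|-3\mu-3(1-2\beta)\sigma\Big)\le0. \qquad\square
\end{aligned}
$$

The first term on the right of (4) will give global convergence, and the second will give unit steps near a minimizer.

## 2 The algorithm

Write $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$ and $\lambda_k=\lambda_{\min}(H_k)$. In condensed form, the method of [4] is as follows.

**Algorithm 1.** Take $x_0\in\mathbb R^n$, $\beta\in(0,1/2)$, $\eta\in[0,1)$, $L_0>0$ and $\delta\in[0,L_0]$. For $k=0,1,\dots$, while $g_k\ne0$:

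1. Choose $\mu_k\in[\mu_k^-,\mu_k^+]$, where
$$\mu_k^-=\frac{\sqrt{\lambda_k^2+4L_k\|g_k\|}-\lambda_k}{2},\qquad \mu_k^+=\max\{-\lambda_k,0\}+\sqrt{L_k\|g_k\|}.$$
2. Set $B_k=H_k+\mu_kI$ and $s_k=-B_k^{-1}g_k$.
3. Starting from $t=1$, multiply $t$ by factors chosen in $[0.1,0.9]$ until $f(x_k+ts_k)\le f(x_k)+\beta t\langle s_k,g_k\rangle$. Set $t_k=t$ and $x_{k+1}=x_k+t_ks_k$.
4. If $t_k<1$, set $L_{k+1}=2L_k$. If $t_k=1$, set $L_{k+1}=\max\{L_k/2,\delta\}$ when $f(x_k)-f(x_{k+1})>-\frac\eta2\langle s_k,g_k\rangle$, and $L_{k+1}=L_k$ otherwise.

Let $\sigma_k=\lambda_k+\mu_k=\lambda_{\min}(B_k)$. The number $\mu_k^-$ solves $\mu(\lambda_k+\mu)=L_k\|g_k\|$ with both factors positive. At $\mu_k^+$ both factors are at least $\sqrt{L_k\|g_k\|}$. Since both increase with $\mu$, the interval in Step 1 is nonempty, $\mu_k>0$, $\sigma_k>0$, and

$$L_k\|s_k\|\le\frac{L_k\|g_k\|}{\sigma_k}\le\mu_k. \tag{5}$$

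The second inequality is an equality when $\mu_k=\mu_k^-$. Lemma 1.1 shows that Step 3 terminates, so the algorithm is well defined.

If the algorithm stops, it has found a stationary point. As in [4], we assume from now on that it does not stop. Put $\bar L=\max\{L_0,L\}$.

**Proposition 2.1.** *The following statements hold.*

1. *If $t_k<1$, then $L_k<L/3$ and $t_k>3L_k/(10L)$.*
2. *For every $k$, $\delta\le L_k\le\bar L$. Moreover, $t_k=1$ for infinitely many $k$.*

*Proof.* If $t_k<1$, the last rejected stepsize $t$ satisfies $t\le\min\{1,10t_k\}$ and violates (4). By (5),

$$Lt\|s_k\|>3\mu_k\ge3L_k\|s_k\|.$$

Thus $3L_k/L<\min\{1,10t_k\}$, which is item 1.

The bounds in item 2 follow by induction. If $t_k=1$, then $\delta\le L_{k+1}\le L_k$. If $t_k<1$, then $\delta\le L_{k+1}=2L_k<L$ by item 1. Finally, a bounded positive sequence cannot double at every step from some index on, so $t_k=1$ infinitely often. $\square$

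## 3 Convergence analysis

Our first theorem contains Theorem 3.3 and Lemma 3.2 of [4].

**Theorem 3.1.** *Assume (1), and let $(x_k)$ be an infinite sequence generated by Algorithm 1.*

1. *If $\delta>0$, then $t_k\ge\min\{1,3\delta/(10L)\}$ for all $k$, and every accumulation point of $(x_k)$ is stationary.*
2. *For any $\delta\in[0,L_0]$, if $(x_k)$ is bounded, then it has a stationary accumulation point. In particular, its limit is stationary whenever it converges.*

*Proof.* We claim that $\bar x$ is stationary whenever $x_{k_j}\to\bar x$ and $\inf_jt_{k_j}>0$. The Armijo test and the bound $\|B_k\|\le\|H_k\|+\mu_k^+$ give

$$f(x_k)-f(x_{k+1})\ge\beta t_k\langle g_k,B_k^{-1}g_k\rangle\ge\frac{\beta t_k\|g_k\|^2}{2\|H_k\|+\sqrt{\bar L\|g_k\|}}. \tag{6}$$

Hence $(f(x_k))$ decreases. Its limit is $f(\bar x)$, so the left side of (6) tends to zero. The denominator is bounded along $(k_j)$. Therefore $g_{k_j}\to0$, which proves the claim.

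If $\delta>0$, Proposition 2.1 gives the stated bound on $t_k$, and the claim applies to every convergent subsequence. For item 2, apply the claim to a convergent subsequence of the infinitely many iterates with $t_k=1$. $\square$

The second theorem is Theorem 3.6 of [4], with explicit constants.

**Theorem 3.2.** *Assume (1), and let $(x_k)$ be an infinite sequence generated by Algorithm 1, with any $\delta\in[0,L_0]$. Let $x_\star$ be a stationary point with positive definite Hessian, and define*

$$m=\tfrac12\lambda_{\min}(\nabla^2f(x_\star)),\qquad M=\|\nabla^2f(x_\star)\|+m,\qquad\kappa=\frac{\bar LM}{m^2},\qquad e_k=\|x_k-x_\star\|.$$

*If $e_{k_0}\le r:=(1-2\beta)/(9\kappa)$ for some $k_0$, then for all $k\ge k_0$ we have $t_k=1$ and*

$$e_{k+1}\le\tfrac32\sqrt\kappa\,e_k^{3/2}\le\tfrac12e_k.$$

*Thus $x_k\to x_\star$ with q-order at least $3/2$. Moreover, $e_{k+1}\le\frac32\kappa e_k^2$ for each $k\ge k_0$ with $\mu_k=\mu_k^-$, so the convergence is q-quadratic if this choice is always made.*

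*Proof.* By induction, it suffices to prove the assertions for an index $k$ with $e_k\le r$. Put $u=\kappa e_k\le(1-2\beta)/9$. Since $L\le\bar L$ and $m\le M$, we have $Le_k\le mu\le m$. By (1), on the segment $[x_\star,x_k]$ all eigenvalues of $\nabla^2f$ lie in $[m,M]$. Consequently,

$$\sigma_k>\lambda_k\ge m,\qquad \bar L\|g_k\|\le\bar LMe_k=m^2u. \tag{7}$$

It follows that $L\|s_k\|\le L\|g_k\|/\sigma_k\le mu\le(1-2\beta)\sigma_k$, and Lemma 1.1 gives $t_k=1$. Therefore

$$B_k(x_{k+1}-x_\star)=\mu_k(x_k-x_\star)+\big[\nabla f(x_\star)-g_k-H_k(x_\star-x_k)\big].$$

By (2), the bracket has norm at most $Le_k^2/2\le mue_k/2$. Since $\sigma_k\ge m$,

$$e_{k+1}\le\Big(\frac{\mu_k}{m}+\frac u2\Big)e_k. \tag{8}$$

By (7), $\mu_k\le\mu_k^+=\sqrt{L_k\|g_k\|}\le m\sqrt u$. As $u\le\sqrt u\le1/3$, inequality (8) yields $e_{k+1}\le\frac32\sqrt u\,e_k\le\frac12e_k$.

If $\mu_k=\mu_k^-$, then $\mu_k=L_k\|g_k\|/\sigma_k\le mu$, and (8) yields $e_{k+1}\le\frac32ue_k$. $\square$

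## 4 Final remarks

One estimate, Lemma 1.1, has replaced the three analyses of the line search in [4]. The global proof needs no lower bound on $\sigma_k$ beyond positivity, and no stepsize bound depending on the subsequence. The local proof uses the same error identity as [4, Lemma 3.4], but needs no separate lemma on unit steps and works in a single ball.

Two further facts come with the argument. First, Proposition 2.1 shows that all steps are full when $\delta\ge L/3$, which includes [4, Proposition 3.1]. Second, suppose that $\delta>0$, $f\ge f_{\rm low}$ and $\|H_k\|\le U$ for all $k$, and put $\tau=\min\{1,3\delta/(10L)\}$. The right side of (6) increases with $\|g_k\|$. Summing (6), we see that the number of iterations with $\|g_k\|\ge\varepsilon>0$ is at most

$$\frac{\big(f(x_0)-f_{\rm low}\big)\big(2U+\sqrt{\bar L\varepsilon}\big)}{\beta\tau\varepsilon^2}.$$

This is the order $O(\varepsilon^{-2})$ obtained in [10] for a related method.

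As in [4], stationarity of *every* accumulation point is asserted only for $\delta>0$.
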